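# Exact distribution of level curvatures in an isotropic disordered wire with localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint distribution of the velocity and the curvature of an energy level under a random change of the potential is found exactly for a multichannel wire. The disorder and the perturbation are isotropic Gaussian white noises, and one end is closed by a circular-ensemble reflector. The result is proved for every length, every number of channels and all three Dyson classes $\beta=1,2,4$. In the limit of many channels the scaled curvature $K$ becomes an explicit weighted integral of one stationary diffusion. This limit follows the Zakrzewski–Delande law for a short wire and satisfies $\mathbb P(|K|>t)\sim 8/(3\pi\beta t)$ for an infinite one. The three regimes connecting these tails are determined on the logarithmic scale.

---

The motion of the energy levels of a disordered or chaotic system under a perturbation $H+\alpha V$ is a standard probe of its eigenfunctions. When these are extended, the motion is universal [1]. The velocities $E_n'(\alpha)$ are Gaussian, and the curvatures $E_n''(\alpha)$, suitably rescaled, have the density
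$$P_\beta(k)\propto(1+k^2)^{-1-\beta/2},\qquad \beta=1,2,4. \tag{1}$$
The tail of (1) was traced to level repulsion in [2]. The full formula was conjectured by Zakrzewski and Delande [3], and derived for the Gaussian ensembles by von Oppen and by Fyodorov and Sommers [4].

Anderson localization changes this picture. From the supersymmetric $\sigma$-model for Hermitian band matrices, Fyodorov [5] obtained the velocity density of an infinitely long quasi-1D sample,
$$\mathcal P(v)=\frac{\pi\,(\pi v\coth\pi v-1)}{\sinh^2\pi v}. \tag{2}$$
He pointed out that the other characteristics of the level response should be modified as well.

The curvature is harder, since it involves all the other levels and their overlaps with the given one. Kunstman, Życzkowski and Zakrzewski [6] studied it numerically for band matrices. They noted that no analytic prediction existed, and fitted (1) with a fractional $\beta$. The closest analytic results concern perturbations that break time reversal: corrections to (1) at large conductance [7], and log-normal statistics in a one-channel ring threaded by a flux [8]. For a random change of the potential in a wire with localization we know of no formula, rigorous or not; see the review [9].

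Rigorous work has meanwhile established the localization transition for band matrices, and a joint limit of eigenvalues and eigenvector profiles in the critical window [10]. It does not treat curvatures. For one channel, Rifkind and Virág [11] identified the eigenfunction envelope as the exponential of a Brownian motion with drift. The $\sigma$-model predicts the same envelope in thick wires [12].

In this Letter we solve the curvature problem for the isotropic white-noise wire, the model underlying the Dorokhov–Mello–Pereyra–Kumar theory [13]. Theorem 1 gives the joint law of eigenfunction intensity, velocity and curvature for any length and any number of channels. Theorem 2 gives the thick-wire limit, a one-parameter family of laws that starts at (1). Theorem 3 describes this family and its tails. Formula (2) is recovered on the way.

We select a level by the area formula and Girsanov's theorem, as was done for one channel in [11]. The new point is that, seen from the selected level, all remaining channels enter second-order perturbation theory through a single scalar diffusion. The proofs use isotropy, and we do not prove the corresponding statements for band matrices.

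Let us define the model. Let $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, of real dimension $\beta$. A *self-adjoint Brownian motion of rate $\sigma^2$* is a self-adjoint matrix over $\mathbb F$ whose free real coordinates are independent Brownian motions, of variance $\sigma^2x$ on the diagonal and $\sigma^2x/2$ off it. Take two independent ones, $W$ and $V$, of size $2M$ and rates $1/2$ and $1$. On $[0,L]$ consider
$$H(\alpha)=\mathcal J\frac{d}{dx}+W'(x)+\alpha V'(x),\qquad \mathcal J=\begin{pmatrix}0&-1_M\\1_M&0\end{pmatrix}. \tag{3}$$
The rates only fix the units of $x$ and $\alpha$. Intensities will turn out to decay like $e^{-|x|/2}$, so $L$ is the scaling parameter. The meaning of (3) is given by the Stratonovich equation for the transfer matrix,
$$dT=\mathcal J\,(dW+\alpha\,dV-E\,dx)\circ T,\qquad T(0)=1. \tag{4}$$
As usual for linear equations, $T$ has a version analytic in $(\alpha,E)$, and (4) may be differentiated in these parameters.

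The matrix $T$ maps Lagrangian subspaces to Lagrangian subspaces. These are the $M$-dimensional subspaces on which the form $\mathcal J$ vanishes. The group $\mathcal G$ of unitary matrices commuting with $\mathcal J$ acts transitively on them. The invariant probability measure is the law of the graph $\{(a,Ca)\}$ of a self-adjoint $M\times M$ matrix $C$ with density proportional to
$$\det(1+C^2)^{-1-\beta m/2},\qquad m=M-1. \tag{5}$$
Here $\det$ is the product over the $M$ real eigenvalues. The Cayley transform of $C$ belongs to the circular ensemble [14].

We take $\Lambda_0=\mathbb F^M\oplus0$ as the boundary condition at $0$. At $L$ we take an independent subspace $\Lambda_L$ with the invariant law. The levels $E_n(\alpha)$ are the energies at which $T(L)\Lambda_0\cap\Lambda_L\ne0$. Multiplicity is counted over $\mathbb F$, so a Kramers pair counts once. Write $\psi_n$ for the normalized eigenfunctions at $\alpha=0$, and put
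$$v_n=E_n'(0),\qquad K_n=E_n''(0)/(\beta M).$$

We shall twice pass to a rotating frame, by the following rule. Let the law of a matrix Brownian motion $\Phi$ be invariant under conjugation by a compact group. Let $\Pi$ be a linear map into the Lie algebra of this group, and let $c$ be a fixed element of that algebra. Solve
$$dg=g\circ(d\kappa+c\,dx),\qquad d\kappa=\Pi\,d\tilde\Phi,\qquad d\tilde\Phi=g^{-1}d\Phi\,g,\qquad g(0)=1,$$
the last differential being Itô's. By Lévy's theorem $\tilde\Phi$ has the law of $\Phi$, and
$$g^{-1}\circ d\Phi\circ g=d\tilde\Phi+\tfrac12[d\tilde\Phi,d\kappa]. \tag{6}$$
An independent invariant Brownian motion, conjugated by $g$, acquires no correction and stays independent. We drop the tildes after each rotation.

Fix an energy $E_0$ and put $\varepsilon=E-E_0$. Apply the rule on $\mathcal G$ with $\Phi=\mathcal JW$, $c=-E_0\mathcal J$ and $\kappa=\left(\begin{smallmatrix}0&-W_{11}\\W_{11}&0\end{smallmatrix}\right)$. The commutator in (6) is $\mathrm{diag}(dW_{11}^2,-dW_{11}^2)$, and $dW_{11}^2=2\lambda\,dx$ with $\lambda=(\beta m+2)/8$. Hence $g^{-1}T$ solves a linear equation with coefficient matrix
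$$\begin{pmatrix}dA+\lambda\,dx-\alpha\,dV_{21}&dD-\alpha\,dV_{22}+\varepsilon\,dx\\ \alpha\,dV_{11}-\varepsilon\,dx&-dA^*-\lambda\,dx+\alpha\,dV_{12}\end{pmatrix}. \tag{7}$$
Here $A=-W_{21}$ has independent real coordinates of variance $x/4$, and $D=W_{11}-W_{22}$ is self-adjoint of rate $1$. The processes $A,D,V$ are independent.

For small $\alpha$ and $\varepsilon$, the subspace $g^{-1}T\Lambda_0$ is the graph of a self-adjoint matrix $Z$ which vanishes at $\alpha=\varepsilon=0$. Up to terms of third order in $(\alpha,\varepsilon)$, (7) gives the Stratonovich Riccati equation
$$dZ=\alpha\,dV_{11}-\varepsilon\,dx-dA^*Z-Z\,dA-2\lambda Z\,dx+\alpha(dV_{12}Z+Z\,dV_{21})-Z\,dD\,Z. \tag{8}$$
Let $dG=(dA+\lambda\,dx)\circ G$ with $G_0=1$, and put
$$Q=\int_0^xG^*G\,dy,\qquad P=\int_0^xG^*dV_{11}G.$$
The first of these is a form of the time-delay matrix; compare [15]. Along a curve $\varepsilon=v\alpha+c_2\alpha^2$ write $Z=\alpha Z_1+\alpha^2Z_2+O(\alpha^3)$. Then (8) yields
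$$G^*Z_1G=P-vQ,\qquad G^*Z_2G=-c_2Q+\int_0^xG^*\big(dV_{12}Z_1+Z_1dV_{21}-Z_1dD\,Z_1\big)G. \tag{9}$$
Given $A$ and $V_{11}$, the last integral is a Wiener integral. It is a polynomial in $v$, so we may later substitute a value of $v$ that depends on $A$ and $V_{11}$.

We now select a level. Keep $W$ and $V$ fixed, and write $g(L)^{-1}\Lambda_L$ as the graph of a matrix $C$, which has the law (5). The levels near $E_0$ are the points where $C-Z(L)$ is singular.

Consider all pairs $(E,\Lambda)$ such that $\Lambda$ meets $T(L)\Lambda_0$ at $\alpha=0$. Those with a one-dimensional intersection, and with $\Lambda$ a graph in the frame at energy $E$, form a manifold. Its dimension is that of the space of Lagrangian subspaces. The other pairs form a set of lower dimension, which $\Lambda_L$ almost surely avoids. Thus the levels are simple. They are analytic in $\alpha$ because $\partial_\varepsilon Z=-G^{-*}QG^{-1}$ is definite.

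The Jacobian of the projection $(E,\Lambda)\mapsto\Lambda$ is the speed of the vanishing eigenvalue of $C-Z$. The mean eigenvalue density of (5) at zero is $M/\pi$. The area formula therefore gives, for a nonnegative function $f$ of a level and its attributes,
$$\mathbb E\sum_nf=\frac M\pi\int dE_0\;\mathbb E\big[\,u^*G_L^{-*}Q_LG_L^{-1}u\;f\,\big]. \tag{10}$$
On the right, $C$ is independent of the noise and is conditioned to have a zero eigenvalue. Its unit null vector $u$ is uniform.

Let $Y$ be the inverse of $C$ on $u^\perp$. The conditioning multiplies the density of the other eigenvalues by $\prod|c_i|^\beta$. After the substitution $c_i\mapsto1/c_i$, the $m\times m$ matrix $Y$ has density proportional to $\det(1+Y^2)^{-1-\beta m/2}$.

Its diagonal entries are found by Hua's recursion [14]. If $Y$ has corner $Y'$, last column $b$ and last diagonal entry $t$, then
$$\frac{\det(1+Y^2)}{\det(1+Y'^2)}=\big(1+b^*(1+Y'^2)^{-1}b\big)^2+\big(t-b^*Y'(1+Y'^2)^{-1}b\big)^2.$$
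Integration over $t$ and $b$ thus replaces $m$ by $m-1$ in both the size and the exponent. So every diagonal entry of $Y$, in any orthonormal basis, has the density (1).

The Schur complement of $C-Z(L)$ onto $u$ must vanish along the level. To second order this means, at $x=L$,
$$u^*Z_1u=0,\qquad u^*Z_2u+(Z_1u)^*Y(Z_1u)=0.$$
Put
$$e=\frac{G_L^{-1}u}{|G_L^{-1}u|},\qquad \psi_x=G_xe,\qquad y_x=Z_1(x)\psi_x,\qquad \mathcal N=\int_0^L|\psi|^2dx.$$
The eigenfunction is $g(x)(\psi_x,0)$, up to normalization. By (9),
$$v\,\mathcal N=e^*P_Le,\qquad c_2\,\mathcal N=\int_0^L\big(2\,\mathrm{Re}\,\psi^*dV_{12}\,y-y^*dD\,y\big)+y_L^*Yy_L. \tag{11}$$
Consequently, given $A$, $V_{11}$ and $e$,
$$c_2\,\mathcal N\overset{d}{=}\zeta\Big(\int_0^L\big(2|\psi|^2|y|^2+|y|^4\big)dx\Big)^{1/2}+|y_L|^2X, \tag{12}$$
where $\zeta$ is standard Gaussian and $X$ is an independent variable with density (1).

Next change the variable $u$ to $e$ in (10). The Jacobian on the sphere is $\det_{\mathbb R}G_L\,|\psi_L|^{-\beta M}$, where $\det_{\mathbb R}$ is the determinant of a real-linear map. The weight in (10) becomes
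$$\det\nolimits_{\mathbb R}G_L\;|\psi_L|^{-\beta M-2}\int_0^L|\psi_U|^2\,dU. \tag{13}$$
By unitary invariance we may take $e$ to be the first basis vector.

To evaluate this weight we rotate a second time, on the unitary group of $\mathbb F^M$. Take $\Phi=A$, $c=0$ and $\kappa=\left(\begin{smallmatrix}\mathrm{Im}\,A_{11}&-a^*\\a&0\end{smallmatrix}\right)$, where $a$ is the first column of $A$ below the diagonal. The commutator in (6) is now
$$\mathrm{diag}(da^*da,\,-da\,da^*)=\tfrac\beta4\,\mathrm{diag}(m,-1_m)\,dx.$$
In the new frame $G$ has the triangular coefficient matrix
$$\begin{pmatrix}\tfrac12d\phi&dn^*\\0&dA'+(\lambda-\tfrac\beta8)dx\end{pmatrix},\qquad \phi_x=B_x+\tfrac12(\beta m+1)x, \tag{14}$$
and $|\psi|^2=e^\phi$. Here $B$ is a standard Brownian motion and $A'$ is the $m\times m$ corner of $A$. The vector $n\in\mathbb F^m$ is the sum of $a$ and the adjoint of the corresponding row, so its real coordinates have variance $x/2$.

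Write the first column of the rotated $V_{11}$ as $(\xi,\eta)$. Then $\xi$ is a standard real Brownian motion and $\eta$ has the law of $n$. The five processes $B,n,A',\xi,\eta$ are independent.

For fixed $U$, the logarithm of the weight (13) is
$$\int_0^L\theta\,d\phi+\beta\,\mathrm{Re\,tr}\,A'_L+\beta m\big(\lambda-\tfrac\beta8\big)L,\qquad \theta_x=-\tfrac12\beta m-\mathbf 1_{x>U}. \tag{15}$$
Both values of $\theta$ satisfy $\frac12\theta(\theta+\beta m+1)=-\beta m\lambda$. Hence (15) equals the martingale $\int\theta\,dB+\beta\,\mathrm{Re\,tr}\,A'$ minus half its quadratic variation. The weight therefore has mean one for every $U$.

It follows that the level density is $ML/\pi$ and that $U$ is uniform on $[0,L]$. By Girsanov's theorem, $\phi$ has drift $+\frac12$ before $U$ and $-\frac12$ after it. The lower block of (14) gains the drift $\beta/4$, so its total drift is $\mu=(\beta M+2)/8$. Given $U$, the five noises remain independent.

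A constant added to $\phi$ cancels in all normalized quantities. So we may define, with independent $U,B,\xi$,
$$\begin{gathered}\phi_x=B_x-\tfrac12|x-U|,\qquad \rho=\frac{e^\phi}{\int e^\phi},\qquad v=\int\rho\,d\xi,\\ j_x=\int_{y<x}\rho_y\,(d\xi_y-v\,dy),\qquad \Sigma=\rho+\frac{j^2}{\rho}.\end{gathered} \tag{16}$$
By (11), $\rho$ and $v$ are the intensity and the velocity of the selected level.

It remains to find $|y|$. By (9) and (14), in the rotated frame $y/\sqrt{\mathcal N}=(j/\sqrt\rho,\,z)$, where $z_0=0$ and
$$dz=-(dA'^*+\mu\,dx)\circ z-\frac{j}{\sqrt\rho}\,dn+\sqrt\rho\,d\eta. \tag{17}$$
We read (17) conditionally on $(\phi,\xi)$. This is legitimate because its solution is a Wiener integral in $(n,\eta)$ and is affine in $v$.

Each real coordinate of the source in (17) has variance $\frac12\Sigma\,dx$. Since $(dA')^2=\frac{2-\beta}4dx$, the linear part of the Itô drift of $|z|^2$ has coefficient
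$$\frac{2-\beta}4-2\mu+\frac{\beta m}4=-\frac\beta2.$$
The number of channels has cancelled. Put $\delta=2/(\beta M)$ and $S^M=\delta|z|^2$. Itô's formula and Lévy's theorem give
$$dS^M=S^MdB_1-\tfrac\beta2S^Mdx+\big(1-\tfrac1M\big)\Sigma\,dx+\sqrt{2\delta S^M\Sigma}\;dB_2,\qquad S^M_0=0. \tag{18}$$
Here $B_1,B_2$ are independent standard Brownian motions, independent of $(\phi,\xi)$. The solution is unique by the Yamada–Watanabe criterion. Since $|y|^2/\mathcal N=|z|^2+\Sigma-\rho$, formula (12) for the scaled curvature $\delta c_2$ becomes
$$K=\zeta\Big(\int_0^L\big[(S^M+\delta\Sigma)^2-\delta^2\rho^2\big]dx\Big)^{1/2}+S^M_LX. \tag{19}$$
Nothing here depends on $E_0$. We have proved the following exact result.

**Theorem 1.** *For the wire (3) with the boundary conditions above, let $\beta\in\{1,2,4\}$, $M\ge1$ and $0<L<\infty$. For every bounded interval $I$ and bounded measurable $f$,*
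$$\mathbb E\sum_{E_n(0)\in I}f\big(|\psi_n|^2,v_n,K_n\big)=\frac{ML}\pi\,|I|\;\mathbb Ef(\rho,v,K). \tag{20}$$
*Here $\rho,v,K$ are given by (16), (18) and (19), with $U,B,\xi,B_1,B_2,\zeta,X$ independent.*

We turn to thick wires. Extend $\Sigma$ by zero outside $[0,L]$, and let $B_3$ be one more independent Brownian motion. With $\nu=(\beta+1)/2$, set
$$\Gamma_{x,y}=e^{B_1(y)-B_1(x)-\nu(y-x)},\qquad S_y=\int_{x<y}\Gamma_{x,y}\Sigma_x\,dx,\qquad X_x=\int_x^\infty\Gamma_{x,y}\,dB_3(y). \tag{21}$$
Then $S$ solves (18) with $M=\infty$.

Dufresne's identity [16] states that $\int_0^\infty e^{\sigma B_x-cx}dx$ has the law of $2/(\sigma^2\gamma_{2c/\sigma^2})$, where $\gamma_a$ is a gamma variable of parameter $a$. Hence $X_x\overset d=\zeta/\sqrt{2\gamma_\nu}$, which has the density (1). The process $X$ is stationary. Read backwards in $x$, it solves
$$dX=-\tfrac\beta2X\,dx+\sqrt{1+X^2}\,d\tilde B \tag{22}$$
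for a Brownian motion $\tilde B$. This construction is familiar from Bougerol's identity [16]. By reversibility, (22) holds in both directions. Interchanging the integrals, we define
$$K_L=\int\Big(\rho+\frac{j^2}\rho\Big)X\,dx=\int S\,dB_3=\int_0^LS\,dB_3+S_LX_L. \tag{23}$$

Given $\Sigma$ and $B_1$ on $[0,L]$, the last expression has the form $\zeta\|S\|_{L^2[0,L]}+S_LX$. Couple it to (19) by using the same $\zeta$ and $X$. Variation of constants in (18) gives
$$S^M_y=\big(1-\tfrac1M\big)S_y+\int_0^y\Gamma_{x,y}\sqrt{2\delta S^M_x\Sigma_x}\;dB_2(x).$$
Condition on $\Sigma$ and $B_1$. Then $\mathbb ES^M_x\le S_x$. Since $\Gamma_{x,y}S_x\le S_y$, we obtain
$$\mathbb E(S^M_y-S_y)^2\le(M^{-2}+2\delta)S_y^2\le5S_y^2/M.$$

Put $\mathcal A=\int\Sigma$ and $\mathcal D=\int(\Sigma^2-\rho^2)$. Given $\Sigma$, we have $\mathbb ES_y\le\mathcal A$. Minkowski's inequality and Dufresne's identity give $\mathbb E\|S\|_{L^2}\le C\mathcal A$, because $\nu>1/2$. (From now on $C$ denotes constants.) The square root in (19) differs from $\|S\|$ by at most $\|S^M-S\|+(2\delta\int S^M\Sigma)^{1/2}+\delta\sqrt{\mathcal D}$, with norms taken on $[0,L]$. Therefore
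$$\mathbb E\big[\,|K-K_L|\;\big|\;\phi,\xi\,\big]\le C\big(\mathcal A+\sqrt{\mathcal D}\big)M^{-1/2}. \tag{24}$$

The variables $\mathcal A$ and $\mathcal D$ are tight over all lengths. For bounded $L$, the suprema of $L\rho$, $1/(L\rho)$ and $\sqrt L\,|j|$ are tight. So $\mathcal A=1+O(L)$ and $\mathcal D=O(1)$ in probability. This also shows that $K_L-X_0\to0$ as $L\to0$, while $\sqrt L\,v$ becomes standard Gaussian.

For $L\to\infty$, move the origin to $U$. We then see the restriction of
$$\phi_x=B_x-\tfrac12|x|,\qquad x\in\mathbb R, \tag{25}$$
to an interval that exhausts $\mathbb R$. Almost surely $e^{\phi_x}=e^{-|x|/2+o(|x|)}$. By a time change, the tails of $\int e^\phi d\xi$ are bounded by an expression of the same form.

Since $j$ vanishes at both ends of the interval, it can be computed from the end on the same side of the origin as $x$. Hence $|j_x|\le Ce^{-0.45|x|}$ and $\Sigma_x\le Ce^{-0.3|x|}$, with a random $C$ that serves all intervals containing $[-1,1]$. By dominated convergence, $v,\mathcal A,\mathcal D$ and $K_L$ converge in law. Their limits are the same expressions built from (25) on the whole line. We call the limiting curvature $K_\infty$.

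**Theorem 2.** *The variables of Theorem 1 can be coupled with a stationary solution $X$ of (22), independent of $(\phi,\xi)$, so that*
$$K-\int_0^L\Big(\rho+\frac{j^2}{\rho}\Big)X\,dx\longrightarrow0\qquad(M\to\infty)$$
*in probability, uniformly in $0<L<\infty$. As $L\to0$, the pair $(\sqrt L\,v,K_L)$ converges in law to a standard Gaussian and an independent variable with density (1). As $L\to\infty$, the pair $(v,K_L)$ converges in law to its whole-line version.*

Together with Theorem 1, this is our main result. The rest of the Letter extracts explicit information from it.

We first describe the infinite wire more conveniently. Let $\mathcal N_\pm=\int_{\pm x>0}e^\phi dx$, $\mathcal N=\mathcal N_-+\mathcal N_+$ and $q=\mathcal N_-/\mathcal N$. In the clock $\int e^\phi dx$, the process $4e^\phi$ on either half-line is a squared Bessel process of dimension zero. Its lifetime $\mathcal N_\pm$ has density $2z^{-2}e^{-2/z}$. Given the lifetime, it is a squared Bessel bridge of dimension four [17].

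Thus, in the clock $s=\mathcal N_\pm^{-1}|\int_0^xe^\phi|\in[0,1]$, the function $e^\phi/\mathcal N_\pm$ equals $\varrho_\pm(s)=|b_\pm(s)|^2/4$. Given $\mathcal N_\pm$, the $b_\pm$ are independent Brownian bridges in $\mathbb R^4$, from points of norm $2\mathcal N_\pm^{-1/2}$ to $0$.

Now let $\varrho(\tau)$ be $\rho$ in the clock $\tau=\int_{-\infty}^x\rho$. The origin $x=0$ corresponds to $\tau=q$, and $(q,\rho_0)$ has the density
$$\frac{4\rho_0}{q^2(1-q)^2}\exp\Big(-\frac{2\rho_0}{q(1-q)}\Big). \tag{26}$$
This is also the density of $(q,|b(q)|^2/4)$, for a standard bridge $b$ from $0$ to $0$ in $\mathbb R^4$ and an independent uniform $q$. By the Markov property, $\varrho\overset d=|b|^2/4$ and $q$ is independent of $\varrho$.

This has two consequences. First, $X$ and the increments of $\xi$ are stationary, so any nonnegative shift-covariant functional $F_x$ of $(\rho,\xi,X)$ satisfies
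$$\mathbb E\int\rho_xF_x\,dx=\mathbb EF_0. \tag{27}$$
Second, the Cameron–Martin formula gives
$$\mathbb Ee^{ikv}=\mathbb E\exp\Big(-\frac{k^2}8\int_0^1|b|^2\Big)=\Big(\frac{k/2}{\sinh(k/2)}\Big)^2.$$
This is the Fourier transform of (2), which therefore holds for every $M$ and $\beta$. In particular $\mathbb Ev^2=1/6$.

The average over $X$ can be performed in closed form in two cases. By (23), for a deterministic $\Sigma\ge0$ the characteristic function of $\int S\,dB_3$ is $\mathbb E\exp(-\frac{k^2}2\int S^2)$. Absorb $|k|$ into $\Sigma$. By monotone convergence we may assume that $\Sigma$ has compact support. Put
$$\mathcal M_y=\exp\Big(-S_y-\int_y^\infty\Sigma-\frac12\int_{-\infty}^yS^2\Big).$$
For the auxiliary value $\beta=0$, that is $\nu=1/2$, Itô's formula shows that $\mathcal M$ is a bounded martingale. Since $S_\infty=0$,
$$\int S\,dB_3\ \text{ is Cauchy with scale }\int\Sigma\qquad(\nu=\tfrac12). \tag{28}$$

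For $\beta=2$, the drift of $\mathcal M\,(f_0+f_1S)$ is $\mathcal M\,[\,f_0'+\Sigma f_1+S(f_1'-f_1+f_0)\,]$. It vanishes for
$$f_0(x)=1+\int_x^\infty\Sigma f_1,\qquad f_1(x)=1+\int_x^\infty(1-e^{x-y})\,\Sigma_yf_1(y)\,dy.$$
The characteristic function is then $e^{-\mathcal A}f_0(-\infty)$. For $x_1<\dots<x_n$ we have $\det[e^{-|x_i-x_l|/2}]=\prod_i(1-e^{x_i-x_{i+1}})$. Iterating the equation for $f_1$ therefore identifies $f_0(-\infty)$ with the Fredholm determinant $\det(1+\mathcal K)$, where
$$\mathcal K(x,y)=\sqrt{\Sigma_x}\;e^{-|x-y|/2}\sqrt{\Sigma_y}.$$
This kernel is positive and has trace $\mathcal A$. In terms of its eigenvalues $\lambda_i$,
$$\mathbb E\big[e^{ikK_L}\,\big|\,\phi,\xi\big]=\prod_i(1+|k|\lambda_i)\,e^{-|k|\lambda_i}\qquad(\beta=2). \tag{29}$$
Each factor is the characteristic function of a multiple of a variable with density $P_2$.

We come to the tail of $K_\infty$. Put
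$$K'=\int X\,\frac{j^2}{\rho},\qquad \mathcal A'=\int\frac{j^2}{\rho},\qquad \bar X=\int X\rho=K_\infty-K'.$$
By Jensen's inequality, an average of $X$ with independent weights has moments of order up to $3/2$ bounded by a constant. This applies to $K'/\mathcal A'$, conditionally on $(\phi,\xi)$. It also applies to $\bar X$, which therefore does not affect a tail of order $1/t$.

Let $v_\pm=\mathcal N_\pm^{-1}\int_{\pm x>0}e^\phi d\xi$, $w=v_--v_+$ and $h=q(1-q)\mathcal N$. Then $j_0=q(1-q)w$ and $j_0/\rho_0=hw$. By (26), $h$ is independent of $q$ and has density $4h^{-3}e^{-2/h}$. Insert $1=\int\rho\,(j/\rho)^2/\mathcal A'$ and use (27). Writing $\mathbb E_h$ for the expectation given $h$, we find
$$t\,\mathbb P(|K'|>t)=4\int_0^\infty e^{-2/h}\;\mathbb E_h\Big[w^2\,\frac t{\mathcal A'}\,\mathbf 1_{|K'|>t}\Big]\frac{dh}h. \tag{30}$$
We need two facts about $\mathbb E_h$.

(a) Uniformly in $h\ge1$, all moments of $w$ are bounded. So are the moments of $\mathcal A'/h$ of sufficiently small positive and negative order.

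(b) As $h\to\infty$, the triple $(w,\mathcal A'/h,K'/\mathcal A')$ converges in law to $(w,\,q(1-q)w^2\mathcal N^\circ,\,\bar X^\circ)$. In the limit, $w$ is the difference of two independent variables with density (2). The pair $(\mathcal N^\circ,\bar X^\circ)$ is a copy of $(\mathcal N,\bar X)$, independent of $(q,w)$.

To prove (a), use the clock $\tau$, in which $\mathcal A'=\int j^2\varrho^{-2}d\tau$. Given $\varrho$, the process $j$ is centred Gaussian, with
$$\mathrm{Var}\,j(\tau)=(1-\tau)^2\int_0^\tau\varrho+\tau^2\int_\tau^1\varrho. \tag{31}$$
As $\mathcal N_\pm\ge h\ge1$, the bridges $b_\pm$ start within distance $2$ of the origin. So $\max\varrho_\pm$, $\max|j|$ and $w$ have bounded moments. Moreover, on each half of $[0,1]$ the law of $b_\pm$ has a bounded density with respect to free Brownian motion started at the nearer endpoint. We may thus use free motions for upper bounds.

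On the inner halves $s\le1/2$, we have $\int\varrho^{-2}d\tau=\mathcal N\int e^{-\phi}dx$. Replacing $b_\pm$ by free motions in $\mathbb R^4$ turns $\phi$ into $B_x+|x|/2$, so that $-\phi$ becomes a copy of (25). The inner contribution to $\mathcal A'/h$ is then at most $\max j^2\,\mathcal N^\circ/(q(1-q))$. This has bounded moments of small order.

On an outer half, (31) bounds the conditional mean of the contribution to $\mathcal A'$ by
$$C(1+\max\varrho)\int_0^{1/2}\Big(s^2+\int_0^s|\mathbf B|^2\Big)|\mathbf B_s|^{-4}\,ds,$$
where $\mathbf B$ is a free motion in $\mathbb R^4$ started at $0$. By scaling, the integral is $\sum_n2^{-n}I_n$ with identically distributed $I_n$. These have finite moments of small order, because $\int_1^\infty|\mathbf B|^{-4}\overset d=4|\mathbf B_1|^{-2}\mathcal N^\circ_+/16$ with independent factors. So the outer contribution to $\mathcal A'$ itself has bounded moments of small order.

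For negative moments, note that $\mathcal A'$ is, given $\varrho$, a nonnegative quadratic form in Gaussian variables. Convexity gives $\mathbb E[\mathcal A'^{-r}|\varrho]\le C\,\mathbb E[\mathcal A'|\varrho]^{-r}$ for $0<r<1/2$. Keeping only $s\le1/(2\mathcal N_-)$ on the left, we get from (31)
$$\mathbb E[\mathcal A'|\varrho]\ge\frac h2\,q(1-q)\Big(\int_{1/2}^1\varrho_-\Big)\Big(\max_{s\le1/(2\mathcal N_-)}\mathcal N_-\varrho_-\Big)^{-2}.$$
The factors multiplying $h$ have bounded negative moments of small order. This proves (a).

For (b), fix $q$ and consider the pieces $s\le h^{-1/2}$ of the two bridges. They are within $o(1)$ of free motions in total variation, and in the variable $x$ they exhaust $\mathbb R$. On them $j=q(1-q)w+o(1)$. Given these pieces, the remainders are bridges started at distance $o(1)$ from the origin. They converge to independent standard bridges, and so determine a limit of $w$ that is independent of the pieces.

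By the comparison with free motions, the rest of the inner halves contributes $o(1)$ to $\int e^{-\phi}$. The outer halves contribute $o(h)$ to $\mathcal A'$. The same negligibility holds for $K'$, since $X$ is independent and $\mathbb E|X_x|$ is constant. This proves (b).

Now return to (30). For $|r|\le1$,
$$\frac t{\mathcal A'}\,\mathbf 1_{|K'|>t}\le\Big|\frac{K'}{\mathcal A'}\Big|^{1+r}\Big(\frac{\mathcal A'}t\Big)^r.$$
With $r=0$, the range $h<1$ contributes at most $\mathbb E[w^2|K'/\mathcal A'|\mathbf 1_{|K'|>t}]$. This tends to zero, because $\mathbb Ev_\pm^2\le1+\mathbb E\mathcal N_\pm^{-1}<\infty$.

For $h\ge1$ put $h=ty$. By (a), the expectation in (30) is at most $C\min(y^r,y^{-r})$ for some $r>0$. The bound with $r=0$ gives uniform integrability. So we may pass to the limit using (b). Since $\int_0^\infty(ay^2)^{-1}\mathbf 1_{ay|\bar X|>1}\,dy=|\bar X|$ for every $a>0$,
$$\lim_{t\to\infty}t\,\mathbb P(|K_\infty|>t)=4\,\mathbb Ew^2\;\mathbb E|\bar X|=\tfrac43\,\mathbb E|\bar X|. \tag{32}$$

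We find $\mathbb E|\bar X|$ by computing the tail of $\Omega=\int_0^\infty X_xe^{\phi_x}dx$ in two ways. First condition on $\mathcal N_+=z$. Then $\Omega/z=\int_0^1X_{x(s)}ds$ with $dx=ds/\varrho_+$, and by stationarity we may take $x(1/2)=0$. As $z\to\infty$, this converges in law to $\bar X$, with bounded moments of order $3/2$. Integrating against the density $2z^{-2}e^{-2/z}$ gives
$$t\,\mathbb P(|\Omega|>t)\to2\,\mathbb E|\bar X|.$$

Second, $\Omega=\int S\,dB_3$ with $\Sigma=e^\phi\mathbf 1_{x>0}$. Put $\chi_x=B_1(x)-\nu x$ and $\upsilon=(\phi-\chi)/2$. Then
$$S_y=e^{(\phi_y+\chi_y)/2}\cdot e^{-\upsilon_y}\int_0^ye^{2\upsilon_x}dx,$$
and the two factors are independent processes. Matsumoto and Yor [18] proved that the law of the process $e^{-\upsilon_y}\int_0^ye^{2\upsilon}$ is unchanged when the drift of the Brownian motion $\upsilon$ changes sign. We may therefore exchange the drifts of $\phi$ and $\chi$.

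After the exchange, (28) applies. It shows that $\Omega$ is a standard Cauchy variable times an independent copy of $\int_0^\infty e^{B_x-\nu x}dx\overset d=2/\gamma_{\beta+1}$. The latter has mean $2/\beta$. Hence $t\,\mathbb P(|\Omega|>t)\to4/(\pi\beta)$, and
$$\mathbb E|\bar X|=\frac2{\pi\beta}. \tag{33}$$

Finally, we see how this tail builds up in a long but finite wire. With $\phi$ measured from its initial value, the law of $\phi$ in (16) has the density
$$L^{-1}\Big(\int_0^Le^\phi\Big)\,e^{-(\phi_0+\phi_L)/2-L/8} \tag{34}$$
with respect to Wiener measure. This expression is unchanged when a constant is added to $\phi$.

Let $L\ge1$, fix $x$ and normalize $\phi_x=0$. Let $m_1\le m_2$ be the maxima of $\phi$ on the two sides of $x$, in increasing order. Let $\omega$ be the largest oscillation of $\phi$ over a unit interval. Then $e^{m_2-\omega}\le\int e^\phi\le Le^{m_2}$. Formula (31) holds for finite $L$ too, and gives
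$$\mathrm{Var}(j_x)/\rho_x\le2L^3e^{3\omega+2m_1-m_2}.$$

For $r\ge1$ we have $r(2m_1-m_2)+m_2\le\frac{r+1}2(m_1+m_2)$. So $\mathbb E(j_x^2/\rho_x)^r$ is bounded by $CL^{3r}e^{-L/8}$ times the Wiener expectation of $e^{3r\omega}$ and two independent factors, one for each side. If a side has maximum $m_*$ and final value $\phi_*$, its factor is
$$e^{(r+1)m_*/2-\phi_*/2}\le e^{r(2m_*-\phi_*)/2}.$$
By Pitman's theorem [17], $2m_*-\phi_*$ has the law of the norm of a three-dimensional Brownian motion run for the length of that side. Also $\mathbb Ee^{c\omega}\le C_cL$ for every $c$. Apply Hölder's inequality with an exponent close to one, and then Jensen's inequality in $x$. The result is
$$\mathbb E\mathcal A^r\le\exp\big(\tfrac18(r^2-1)L+o(L)\big),\qquad r\ge1. \tag{35}$$

The same estimates show that $\mathcal A$ has all moments for every fixed $L$. So do $S_L$ and $\int_0^LS\,dB_3$. By (23) and dominated convergence,
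$$\mathbb P(|K_L|>t)\sim\mathbb ES_L^{\beta+1}\;\mathbb P(|X_0|>t)\qquad(t\to\infty).$$

For $1\le r<\beta+1$, Jensen's inequality gives $\mathbb E|K_L|^r\le C_r\,\mathbb E\mathcal A^r$. Markov's inequality and (35) then yield $\mathbb P(|K_L|>e^{aL})\le e^{-L\,\mathcal I(a)+o(L)}$, where
$$\mathcal I(a)=\sup_{1\le r\le\beta+1}\Big(ra-\frac{r^2-1}8\Big).$$

For the lower bound, put $d=\min(a,\frac{\beta+1}4)$ and $\ell=\min(4d,1)$. Consider the piecewise linear path that goes from $0$ to $-dL$ at $x_0=\ell L/2$, returns to $0$ at $\ell L$, and then has slope $-1/2$. By Schilder's theorem and (34), $\phi$ stays within $\epsilon L$ of this path with probability at least $e^{-L(2d^2/\ell+\ell/8+C\epsilon)}$ for large $L$. Here $2d^2/\ell+\ell/8=\mathcal I(d)$.

On this event, (31) shows that $\int_{x_0}^{x_0+1}j^2/\rho$ has conditional mean at least $e^{(d-C\epsilon)L}$. By the Paley–Zygmund inequality it exceeds half its mean with probability at least $1/12$. Hence $S_{x_0+1}\ge e^{(d-C\epsilon)L}$ with conditional probability bounded below.

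Now $K_L\overset d=\zeta\|S\|_{L^2(\mathbb R)}$, and $S_y\ge S_{x_0+1}\Gamma_{x_0+1,y}$ for $y\ge x_0+1$. So $|K_L|$ stochastically dominates $S_{x_0+1}|X|$, with $X$ independent and of density (1). The missing factor $e^{(a-d+C\epsilon)L}$ costs $(\beta+1)(a-d+C\epsilon)L$ in the exponent. Since $\mathcal I(d)+(\beta+1)(a-d)=\mathcal I(a)$, the two bounds agree as $\epsilon\to0$. Collecting these results with (29), (32) and (33), we obtain the following.

**Theorem 3.** *The thick-wire curvature $K_L$ of (23) is symmetrically distributed and has the following properties.*

*(i) For $\beta=2$ and $0<L\le\infty$, given $(\phi,\xi)$ it has the law of $\sum_i\lambda_ik_i$. The $k_i$ are independent with density (1), and the $\lambda_i$ are the eigenvalues of $\mathcal K$.*

*(ii) For $\beta=1,2,4$, as $t\to\infty$,*
$$\mathbb P(|K_L|>t)\sim c_{\beta,L}\,t^{-\beta-1}\quad(L<\infty),\qquad\quad \mathbb P(|K_\infty|>t)\sim\frac8{3\pi\beta\,t},$$
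*with $0<c_{\beta,L}<\infty$.*

*(iii) For $\beta=1,2,4$ and $a>0$,*
$$-\lim_{L\to\infty}\frac1L\log\mathbb P\big(|K_L|>e^{aL}\big)=\begin{cases}a,&a\le\frac14,\\[2pt] 2a^2+\frac18,&\frac14\le a\le\frac{\beta+1}4,\\[2pt] (\beta+1)a-\frac{\beta(\beta+2)}8,&a\ge\frac{\beta+1}4.\end{cases}$$

Two differences between velocities and curvatures stand out. First, at a given $L$ the velocity law depends neither on the number of channels nor on the symmetry class. The curvature law depends on the symmetry class even in an infinite thick wire. Second, large curvatures in the insulator come from the term $j^2/\rho$, that is, from eigenfunctions with two humps separated by a deep valley. These are Mott's resonant pairs [19].

This picture offers a check on the constant in (ii), although it is no part of the proof. Partners of a level have density $M/\pi$ per unit length and energy on either side, and their coupling decays like $e^{-|x|/4}$. The two-level formula then gives $\mathbb P(|E''|>y)\approx8M\,\mathbb Ew^2/(\pi y)$, which is (ii) at $y=\beta Mt$. In (iii), the Cauchy regime lasts until the pair spans the whole wire. A log-normal regime follows, and level repulsion takes over only after that.

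Formula (23) involves only scalar diffusions and is easy to sample. It would be worthwhile to compare it with band-matrix data such as those of [6], for which we expect the same law. For a long sample the comparison has no free parameter: $K=E''\Delta/(6\pi\beta\langle v^2\rangle)$, where $\Delta$ is the mean level spacing of a piece of unit length, in units where intensities decay as $e^{-|x|/2}$.
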